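\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\it Proof}\ }{\hfill$\blacksquare$\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\title{Convolution Powers of Squared Gaussian Fields with Sign Structure: A Gap and an Area Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square of the Gaussian field in Dynkin's isomorphism is infinitely divisible. This can fail once the Markov chain carries a sign structure. We ask which convolution powers survive, that is, for which $\alpha$ the function $\det(I+\Lambda K)^{-\alpha}$ is a Laplace transform. For every real kernel $K$, symmetric or not, a single such $\alpha$ in $(0,\frac12)$ forces infinite divisibility. Hence a squared centered Gaussian field with a convolution root is infinitely divisible. For transient symmetric nearest neighbour chains on $\Z^d$, $d\ge3$, with arbitrary positive rates and arbitrary signs, we locate the exponents that are not multiples of $\frac12$. Up to constants depending only on $d$, they begin at the least number of sites whose removal leaves no negative cycle in the infinite component.
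\end{abstract}

\section{Introduction}
Consider a Markov chain $\{X_t\}_{t\ge0}$ on a countable set $\X$, with a symmetric generator $Q=((q_{xy}))$. Killing is allowed. We assume throughout that $q_{xx}<0$ and that the chain is transient, so that $\sum_nP^n$ has finite entries, where $P$ is the jump matrix. Let $\Sg$ be a symmetric matrix of signs $\pm1$ with unit diagonal, and let $H_t$ be the product of the signs of the jumps made up to time $t$. Khare \cite{khare} extended Dynkin's isomorphism to the centered Gaussian field $Z^\Sg$ with covariance
\begin{equation}\label{cov}
\Sigma^\Sg(x,y)=(-Q\circ\Sg)^{-1}(x,y)=\E_x\int_0^\infty 1_{\{X_t=y\}}H_t\,dt .
\end{equation}
Here $\circ$ is the entrywise product. Join $x$ and $y$ by an edge if $q_{xy}>0$. The sign of a path is the product of the signs of its edges. A subgraph is {\bf balanced} if it has no negative cycle.

When all signs are positive, the squared field has convolution powers of every positive order. They are the occupation fields of Poisson ensembles of loops of the chain. We study how much of this family remains when there are negative cycles.

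Let $K$ be a real matrix with a finite index set, and write $\Lambda$ for the diagonal matrix with entries $\lambda_x$. Call $\alpha>0$ {\bf admissible} for $K$ if there is a non-negative random vector $Y$ with
\begin{equation}\label{lt}
\E\, e^{-\sum_x\lambda_xY_x}=\det(I+\Lambda K)^{-\alpha}\qquad\mbox{for all }\lambda\ge0 ,
\end{equation}
the determinant being positive. Such a $Y$ is called a permanental vector. For an infinite index set, we require this of every finite principal submatrix. Let $\A(K)$ consist of $0$ and the admissible exponents. If $K$ is the covariance of a centered Gaussian field $Z$, then $Y=Z^2/2$ has $\alpha=\frac12$. Hence in this case $\A(K)$ contains $\frac12\mathbb{N}_0=\{0,\frac12,1,\dots\}$.

Our first result settles the range $0<\alpha<\frac12$ for all real kernels.

\begin{thm}[The gap]\label{gap}
Let $K$ be a real kernel on any index set, not necessarily symmetric or invertible. If $\A(K)$ meets $(0,\frac12)$, then $\A(K)=[0,\infty)$.
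\end{thm}

\begin{cor}\label{roots}
If the square of a centered Gaussian field is distributed as a sum of $k$ independent identically distributed fields, for one $k\ge2$, then it is infinitely divisible. For $Z^\Sg$ this happens if and only if the signed graph of the chain is balanced.
\end{cor}

Any chain with a negative cycle shows that the interval in Theorem \ref{gap} cannot be enlarged. Our second result concerns all $\alpha$, for chains on a lattice. For signs on the nearest neighbour edges of $\Z^d$, define
\begin{equation}\label{rho}
\rho(\Sg)=\min\left\{|A| : \begin{array}{l}A\subset\Z^d\mbox{ is finite, and the infinite}\\ \mbox{component of }\Z^d\setminus A\mbox{ is balanced}\end{array}\right\},
\end{equation}
with $\min\emptyset=\infty$. We call a unit square of the lattice a {\bf plaquette}.

\begin{thm}[The area law]\label{area}
Let $d\ge3$. There are constants $c,C>0$, depending only on $d$, with the following property. Suppose that $\X=\Z^d$, and that $q_{xy}>0$ exactly when $x$ and $y$ are nearest neighbours. Then for every $\Sg$,
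$$
\tfrac12\mathbb{N}_0\cup[C\rho(\Sg),\infty)\ \subseteq\ \A(\Sigma^\Sg)\ \subseteq\ \tfrac12\mathbb{N}_0\cup[c\rho(\Sg),\infty).
$$
Moreover $\A(\Sigma^\Sg)=\frac12\mathbb{N}_0$ if and only if infinitely many plaquettes are negative.
\end{thm}

The rates need not be bounded above or below, and neither rates nor signs need be stationary. The quantity $\rho$ behaves like an area. If the negative edges are those crossing a flat $(d-1)$-dimensional square of side $L$, then $\rho=L^{d-1}$. If they are placed in any way inside a cube of side $L$, then $\rho=O(L^{d-1})$, although there may be of order $L^d$ negative plaquettes.

For some sign structures we obtain the exact answer. Put
$$
\W_m=\left\{0,\tfrac12,\dots,\tfrac{m-1}2\right\}\cup\left[\tfrac m2,\infty\right),\qquad m\ge1 .
$$

\begin{thm}\label{exact}
In the setting of Theorem \ref{area}, let $D\subset(2\Z)^{d-1}$ have $m\ge1$ elements. Suppose that the negative edges are exactly those joining $(0,z)$ to $(1,z)$, $z\in D$. Then $\A(\Sigma^\Sg)=\W_m$, whatever the rates.
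\end{thm}

We do not determine the best constants in Theorem \ref{area}, and we do not settle the case $d=2$.

\section{Preliminaries}
All matrices in this section are real and finite. We collect some operations which preserve admissibility.

\begin{lem}\label{basic}
(a) If $\alpha\in\A(K)$, then $\alpha$ is admissible for the principal submatrices of $K$, for $GKG$ with $G$ diagonal, and for $K+\varepsilon I$ with $\varepsilon>0$.

\noindent (b) If $\alpha\in\A(K_n)$ for all $n$ and $K_n\to K$, then $\alpha\in\A(K)$.
\end{lem}

\begin{pf}
For the first two assertions, take marginals of $Y$, or multiply $Y_x$ by $G_{xx}^2$. For the third, given $Y$, take independent Poisson variables $N_x$ with means $Y_x/\varepsilon$. Then take independent gamma variables with shapes $\alpha+N_x$ and scale $\varepsilon$. Their joint Laplace transform is
$$
\det(I+\varepsilon\Lambda)^{-\alpha}\det\left(I+(I+\varepsilon\Lambda)^{-1}\Lambda K\right)^{-\alpha}=\det(I+\Lambda(K+\varepsilon I))^{-\alpha}.
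$$
In (b), all the determinants are at least $1$, and the continuity theorem for Laplace transforms applies.
\end{pf}

Call $M$ {\bf regular} if $\det(M+\Lambda)>0$ for all $\lambda\ge0$. Positive definite matrices are regular. So are strictly diagonally dominant matrices with positive diagonal.

\begin{lem}\label{diag}
If $M$ and $M'$ are regular and agree off the diagonal, then $\A(M^{-1})=\A(M'^{-1})$.
\end{lem}

\begin{pf}
Let $b$ be the diagonal of $M'-M$, and let $Y$ satisfy (\ref{lt}) with $K=M^{-1}$. Fix $\lambda\ge0$. For large $s$,
$$
\E\,e^{-\sum_x(b_x+\lambda_x+s)Y_x}=\left(\frac{\det(M'+\Lambda+sI)}{\det M}\right)^{-\alpha}.
$$
As a function of $s$, the left side is the Laplace transform of a positive measure on $[0,\infty)$. By Landau's theorem \cite[Chapter II, \S5]{widder}, a finite abscissa of convergence of such a transform is a singular point. The right side is analytic near every $s\ge0$. Hence the identity holds at $s=0$. Weighting the law of $Y$ by $e^{-\sum b_xY_x}$ and normalizing gives (\ref{lt}) with $K=M'^{-1}$. The reverse inclusion follows by symmetry.
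\end{pf}

For any square matrix $J$ we can therefore define
$$
\A[J]=\A(M^{-1}),\quad\mbox{where $M$ is regular and }M_{xy}=-J_{xy}\mbox{ for }x\ne y .
$$
The diagonal of $J$ is irrelevant, and we take it to be zero. The set $\A[J]$ depends only on the polynomial $\det(\Lambda-J)$. Also $\A[GJG]=\A[J]$ for invertible diagonal $G$. When the entries of $G$ are $\pm1$, this operation is called {\bf switching}. A balanced signed graph can be switched so that all its edges are positive.

\begin{lem}\label{elim}
Fix an index $v$ and $t\ge0$. For distinct $x,y\ne v$ put
$$
J'_{xy}=J_{xy}+tJ_{xv}J_{vy}.
$$
Then $\A[J]\subseteq\A[J']$.
\end{lem}

\begin{pf}
Let $t>0$. Choose $M$ with off-diagonal entries $-J_{xy}$, with $M_{vv}=1/t$, and with its other diagonal entries large. For every $\lambda\ge0$, the Schur complement of the $(v,v)$ entry of $M+\Lambda$ is then strictly diagonally dominant with positive diagonal. Hence $M$ is regular. At $\lambda=0$ this complement has off-diagonal entries $-J'_{xy}$, and its inverse is a principal submatrix of $M^{-1}$. Apply Lemma \ref{basic}(a). For $t=0$, let $t\downarrow0$ and use Lemma \ref{basic}(b).
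\end{pf}

We say that $v$ has been {\bf eliminated} with parameter $t$.

Our obstructions come from Gindikin's theorem \cite[Theorem VII.3.1]{fk}. It says that the Riesz distribution on real symmetric matrices of order $m+1$, whose Laplace transform is $(\det\Theta)^{-\alpha}$, is a positive measure exactly when $\alpha\in\W_m$.

Let $\Gamma_m$ be the signed graph with vertices $0,\dots,m$ and one further vertex $ij$ for each pair $i<j$. Join $i$ to $j$ by a negative edge, and join $ij$ to $i$ and to $j$ by positive edges. Let $J^{(m)}$ be its signed adjacency matrix.

\begin{lem}\label{gind}
$\A[J^{(m)}]\subseteq\W_m$.
\end{lem}

\begin{pf}
Let $\alpha\in\A[J^{(m)}]$. For $w>0$, let $M_w$ be the matrix of the quadratic form
$$
\sum_iz_i^2+w\sum_{i<j}(z_{ij}-z_i-z_j)^2 .
$$
Its off-diagonal part is $-wJ^{(m)}$, so $\alpha\in\A(M_w^{-1})$. As $w\to\infty$, $M_w^{-1}$ tends to the Gram matrix of the vectors $e_i$ and $e_i+e_j$ in $\mathbb{R}^{m+1}$. Let $(Y_v)$ satisfy (\ref{lt}) for this Gram matrix, where $v$ runs over these vectors.

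The matrices $vv^T$ form a basis of the symmetric matrices. Hence the equations $v^TWv=Y_v$ define a random symmetric matrix $W$, and
$$
\E\,e^{-\tr\Theta W}=\det(I+\Theta)^{-\alpha},\qquad\Theta=\sum_v\lambda_vvv^T,\quad\lambda>0 .
$$
These $\Theta$ form an open set. By uniqueness of Laplace transforms, the law of $W$ multiplied by $e^{\tr W}$ is the Riesz distribution. That distribution is therefore positive.
\end{pf}

\section{History}
The divisibility of Gaussian squares was first studied by L\'evy \cite{levy}. Griffiths \cite{griffiths} and Bapat \cite{bapat} characterized infinite divisibility by the signs of the inverse covariance. Eisenbaum and Kaspi \cite{ek1,ek2} showed that the infinitely divisible squared Gaussian and permanental processes are, up to rescaling, those associated with Markov processes. The cycle criterion for non-symmetric kernels is treated in \cite{gm,em}. These results concern exponents tending to zero, whereas Theorem \ref{gap} needs only one exponent below $\frac12$. Le Jan \cite{lejan} gave the construction by loops. Kassel and L\'evy \cite{kl} and Lupu \cite{lupu} developed isomorphism theorems in which paths carry holonomies or signs.

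Vere-Jones \cite{vj} expressed the admissibility of a given $\alpha$ through infinitely many inequalities for $\alpha$-permanents. Kogan and Marcus \cite{km} showed that a three-dimensional permanental vector is infinitely divisible or has a symmetric kernel. The three-point step of Section 4.1 is a short version of their argument's conclusion in the case we need. Eisenbaum \cite{eis} obtained partial extensions to higher dimensions.

Br\"and\'en \cite{branden} proved that only multiples of $\frac12$ are admissible for all covariance matrices of all sizes. Scott and Sokal \cite{ss} studied such questions for many determinantal polynomials. The reduction to Gindikin's theorem through rank one matrices comes from these two papers, and the use of deletion and contraction from the second. The graph underlying $\Gamma_m$ appears in work on ranks of semidefinite programs \cite{elv}.

In the other direction, Royen \cite{royen} showed that $2\alpha>\lfloor(n-1)/2\rfloor$ suffices for covariance matrices of order $n$. Lemma \ref{pin} uses the same conditioning idea, which is that of the Bartlett decomposition. Together with Theorem \ref{gap}, Royen's result shows that every covariance of order at most four has $\A(K)=[0,\infty)$ or $\A(K)=\W_1$. Wei \cite{wei} proved a bound for hyperbolic polynomials in terms of the number of variables, and Salazar \cite{salazar} a bound for spanning tree polynomials in terms of treewidth. Both parameters are infinite on $\Z^d$, $d\ge3$. We know of no earlier two-sided estimate in terms of the sign structure.

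\section{The Gap Below One Half}
\subsection{The finite case}
A {\bf negative cycle} of a matrix $J$ is a sequence of $k\ge2$ distinct indices with $J_{x_1x_2}J_{x_2x_3}\cdots J_{x_kx_1}<0$.

\begin{lem}\label{cycle}
If $J$ has no negative cycle, then $\A[J]=[0,\infty)$. If $J$ has a negative cycle, then $\A[J]\subseteq\W_1$.
\end{lem}

\begin{pf}
The first statement is classical. For large $b$, let $R=(bI+\Lambda)^{-1}$. Then
$$
\det(bI+\Lambda-J)^{-\alpha}=\prod_x(b+\lambda_x)^{-\alpha}\,\exp\Big(\alpha\sum_{k\ge2}\frac{\tr (RJ)^k}{k}\Big).
$$
Every closed walk splits into cycles, so the exponential is a power series in the $(b+\lambda_x)^{-1}$ with non-negative coefficients. After normalization, this is the Laplace transform of a mixture of products of gamma laws.

We prove the second statement by induction on the order $n$ of $J$.

\smallskip\noindent
{\it The case $n=2$.} Here $b=-J_{12}J_{21}>0$, and $-J$ is regular. For its inverse, the right side of (\ref{lt}) is $(1+\lambda_1\lambda_2/b)^{-\alpha}$. This equals $1$ on both axes, which forces $Y=0$. Hence $\A[J]=\{0\}$.

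\smallskip
Now let $n\ge3$. If some negative cycle misses an index, eliminate that index with $t=0$ and use induction. So we may assume that $1,2,\dots,n$ is a negative cycle and that there is no shorter one.

\smallskip\noindent
{\it The case $n=3$.} Put $b_1=J_{23}J_{32}$, $b_2=J_{13}J_{31}$ and $b_3=J_{12}J_{21}$, all of which are non-negative. Put $p=J_{12}J_{23}J_{31}<0$ and $p'=J_{13}J_{32}J_{21}$. Then $pp'=b_1b_2b_3$, so $p'\le0$. Eliminating the index $3$ gives
$$
J'_{12}J'_{21}=b_3+t(p+p')+t^2b_1b_2 .
$$
If this is negative for some $t>0$, the case $n=2$ applies. Otherwise $(p+p')^2\le4pp'$, which means that $p=p'$. Then all the $b_i$ are positive, and
$$
\det(\Lambda-J)=\lambda_1\lambda_2\lambda_3-b_1\lambda_1-b_2\lambda_2-b_3\lambda_3+2\sqrt{b_1b_2b_3}.
$$
The symmetric matrix with off-diagonal entries $-\sqrt{b_i}$ has the same polynomial. That matrix has the form $GJ^{(1)}G$, because both triangles have negative product. Lemma \ref{gind} completes this case.

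\smallskip\noindent
{\it The case $n\ge4$.} Read indices modulo $n$. We claim that $J_{13}=0$ or $J_{35}=0$. Suppose not. Skipping $2$ multiplies the product along the cycle by $a=J_{13}/(J_{12}J_{23})$. Skipping $4$ multiplies it by $a'=J_{35}/(J_{34}J_{45})$. There is no shorter negative cycle, so $a<0$ and $a'<0$. But then skipping both gives a negative cycle of length $n-2\ge2$, a contradiction.

After relabelling, $J_{13}=0$. Eliminate $2$ with a small $t>0$. Then $J'_{13}=tJ_{12}J_{23}$, and the other entries along the cycle keep their signs. Thus $1,3,\dots,n$ is a negative cycle of $J'$, and induction applies.
\end{pf}

\noindent{\it Proof of Theorem \ref{gap}}\
It suffices to treat a finite index set. Let $\alpha\in\A(K)\cap(0,\frac12)$ and $\varepsilon>0$. By Lemma \ref{basic}, $\alpha$ is admissible for $K_\varepsilon=K+\varepsilon I$. We have $\det K_\varepsilon>0$, because $\det(I+\varepsilon^{-1}K)>0$. Hence
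$$
\det(K_\varepsilon^{-1}+\Lambda)=\det(I+\Lambda K_\varepsilon)/\det K_\varepsilon>0\qquad(\lambda\ge0),
$$
so $K_\varepsilon^{-1}$ is regular. Since $\alpha\notin\W_1$, Lemma \ref{cycle} gives $\A(K_\varepsilon)=[0,\infty)$. Let $\varepsilon\downarrow0$. \hfill$\blacksquare$

\subsection{The infinite case}
We return to the signed chain. For finite $U\subseteq\X$, let $J_U$ be the off-diagonal part of $(Q\circ\Sg)_{UU}$, and let $\Sigma_U=\{(-Q\circ\Sg)_{UU}\}^{-1}$. The matrix $\Sigma_U$ is positive definite. It is given by (\ref{cov}) with the chain stopped on leaving $U$.

\begin{lem}\label{inf}
$\A(\Sigma^\Sg)=\bigcap_U\A[J_U]$, where $U$ runs over the finite subsets of $\X$.
\end{lem}

\begin{pf}
By transience and dominated convergence, $\Sigma_U\to\Sigma^\Sg$ entrywise as $U\uparrow\X$. Lemma \ref{basic} gives the inclusion $\supseteq$.

For the converse, let $\alpha\in\A(\Sigma^\Sg)$ and let $U\subseteq V$ be finite. For finite $V'\supseteq V$, the matrix $\Sigma_V$ is a conditional covariance of $\Sigma_{V'}$. So $(\Sigma^\Sg)_{VV}-\Sigma_V$ is positive semidefinite, and $(\Sigma^\Sg)_{VV}$ is invertible. By Lemma \ref{elim} with $t=0$, $\alpha$ is admissible for the conditional covariance of $Z^\Sg_U$ given $Z^\Sg_{V\setminus U}$.

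By Khare's prediction formula \cite{khare}, this covariance is (\ref{cov}) with the chain stopped on hitting $V\setminus U$. That formula uses only transience and the strong Markov property. As $V\uparrow\X$, the covariance tends to $\Sigma_U$. Hence $\alpha\in\A(\Sigma_U)=\A[J_U]$.
\end{pf}

\noindent{\it Proof of Corollary \ref{roots}}\
A $k$-th convolution root of $Z^2/2$ must be non-negative. It therefore satisfies (\ref{lt}) with $\alpha=1/(2k)$, and Theorem \ref{gap} applies. The statement about $Z^\Sg$ follows from Lemmas \ref{cycle} and \ref{inf}. \hfill$\blacksquare$

\section{The Area Law}
From now on the chain is as in Theorem \ref{area}. Distances are in the maximum norm, $B_r(x)$ is the lattice cube of radius $r$ about $x$, and $B_r=B_r(0)$.

Since $d\ge3$, a closed walk in $\Z^d\setminus B_r$ can be contracted to a point across plaquettes of that set. The same holds inside a cube. Either set is therefore balanced as soon as its plaquettes are positive. It follows that
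\begin{equation}\label{fin}
\rho(\Sg)<\infty\quad\Longleftrightarrow\quad\mbox{only finitely many plaquettes are negative.}
\end{equation}
So it suffices to prove the two inclusions in Theorem \ref{area}.

\subsection{Constructing the field}
Each site that we condition on costs $\frac12$ in the exponent.

\begin{lem}\label{pin}
Let $U$ be finite and $a\in U$. If $\beta\in\A[J_{U\setminus\{a\}}]$, then $\beta+\frac12\in\A[J_U]$.
\end{lem}

\begin{pf}
Let $\sigma^2=\Sigma_U(a,a)$, and let $h(x)=\Sigma_U(x,a)/\sigma^2$ be the coefficient for predicting the field at $x$ from its value at $a$. Then $\Sigma_U=K+\sigma^2hh^T$, where $K$ is $\Sigma_{U\setminus\{a\}}$ extended by zero.

Take three independent objects: a vector $Y'$ satisfying (\ref{lt}) for $K$ and $\beta$, a centered Gaussian vector $Z'$ with covariance $K$, and a gamma variable $T$ with shape $\beta+\frac12$ and scale $\sigma^2$. Put
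$$
Y_x=Y'_x+\tfrac12\big(Z'_x+\sqrt{2T}\,h(x)\big)^2 .
$$
With $g=h^T(I+\Lambda K)^{-1}\Lambda h$, Gaussian integration gives
$$
\E\,e^{-\sum\lambda_xY_x}=\det(I+\Lambda K)^{-\beta-\frac12}\,\E\,e^{-gT}
=\big\{\det(I+\Lambda K)(1+\sigma^2g)\big\}^{-\beta-\frac12}.
$$
The expression in braces is $\det(I+\Lambda\Sigma_U)$.
\end{pf}

Let $\theta(U)$ be the least integer $k\ge0$ with $[k/2,\infty)\subseteq\A[J_U]$. Lemma \ref{pin} gives
\begin{equation}\label{theta}
\theta(U)\le|A|+\theta(U\setminus A).
\end{equation}
By Lemma \ref{cycle}, $\theta$ vanishes on balanced sets. Also $\theta(U)$ is at most the {\it maximum} of $\theta$ over the connected components of $U$, since the fields on different components can be taken independent.

We first show that, for a constant $C_1=C_1(d)$,
\begin{equation}\label{sep}
\theta(U)\le C_1|U|^{(d-1)/d}.
\end{equation}
Let $|U|=n$ and $k=\lfloor(n/2)^{1/d}\rfloor+1$. For each coordinate, some residue modulo $k$ is taken by at most $n/k$ points of $U$. Remove all these points. We have removed at most $2dn^{(d-1)/d}$ points, and each remaining component has at most $(k-1)^d\le n/2$ points. Iterating (\ref{theta}) and summing a geometric series proves (\ref{sep}).

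Suppose now that $\rho(\Sg)<\infty$, and let $A$ attain the minimum in (\ref{rho}). Let $F$ be the union of the finite components of $\Z^d\setminus A$. Every axis-parallel line meeting $F$ also meets $A$. The Loomis--Whitney inequality therefore gives $|F|^{d-1}\le|A|^d$.

For any finite $U$, each component of $U\setminus A$ is balanced or is contained in $F$. By (\ref{theta}) and (\ref{sep}),
$$
\theta(U)\le(1+C_1)\rho(\Sg).
$$
With Lemma \ref{inf}, this proves the first inclusion of Theorem \ref{area}.

\subsection{Obstructions when the rates are free}
Call $\alpha$ {\bf universal} for a sign structure $\Sg$ on $\Z^d$ if $\alpha\in\A[J]$ for every matrix of the form $J_{xy}=\Sg(x,y)w_{xy}$ on a finite set of sites. Here $w$ is any symmetric non-negative weight supported on nearest neighbour edges. Universality is preserved by switching. In this subsection we prove the following bound. The next one transfers it to a single chain.

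\begin{lem}\label{free}
If $\alpha\notin\frac12\mathbb{N}_0$ is universal for $\Sg$, then $\rho(\Sg)\le(8d+4)\alpha$.
\end{lem}

Say that $\Sg$ {\bf contains} $\Gamma_m$ if the lattice has disjoint finite trees $T_u$, one for each vertex of $\Gamma_m$, and a path from $T_u$ to $T_v$ for each edge $uv$, such that:
\begin{itemize}
\item the interiors of the paths are disjoint from each other and from the trees;
\item after some switching, all tree edges are positive and each path has the sign of the corresponding edge of $\Gamma_m$.
\end{itemize}

\begin{lem}\label{minor}
If $\Sg$ contains $\Gamma_m$, then every universal $\alpha$ lies in $\W_m$.
\end{lem}

\begin{pf}
Add the interior of each path to one of its two trees, switching so that the tree stays positive. The paths are now single edges. Let $J$ be the signed adjacency matrix of these edges. Let $\Delta$ be the matrix of the form $\sum(z_x-z_y)^2$, summed over the tree edges.

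Choose $b$ so that $M=bI-J$ is positive definite. By universality, $\alpha$ is admissible for $(M+w\Delta)^{-1}$ for all $w>0$. Let $\Pi$ be the matrix whose columns are the indicators of the trees. As $w\to\infty$,
$$
(M+w\Delta)^{-1}\longrightarrow\Pi(\Pi^TM\Pi)^{-1}\Pi^T .
$$
Keeping one site from each tree shows that $\alpha\in\A((\Pi^TM\Pi)^{-1})$. The off-diagonal part of $\Pi^TM\Pi$ is $-J^{(m)}$, so Lemma \ref{gind} applies.
\end{pf}

We shall find $\Gamma_m$ by a routing device. Call a finite family of disjoint axis-parallel rays {\bf spread} if any two pointing the same way lie on lines at distance at least $3$. For large $r$, each ray meets the sphere $B_r\setminus B_{r-1}$ in one point, far from the boundary of a face.

The faces have dimension $d-1\ge2$, so a path in the sphere can step around each of these points. Hence any two of the rays can be joined by a path in this sphere which avoids the other rays. Using a new sphere each time, we can make any finite list of connections by disjoint paths, outside any prescribed bounded set. Further rays can always be added to a spread family.

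A {\bf crossing} of $B_R$ is a path of length at least two, whose ends are distinct and outside $B_R$, and whose other vertices are in $B_R$.

\begin{lem}\label{find}
$\Sg$ contains $\Gamma_m$ in each of the following cases.

\noindent (a) Infinitely many plaquettes are negative.

\noindent (b) All edges with both ends outside $B_R$ are positive, where $R\ge1$, and there are $m$ vertex-disjoint negative crossings of $B_R$.
\end{lem}

\begin{pf}
(a) For some axis $e_k$, the negative plaquettes have an infinite projection along $e_k$. Choose one negative plaquette for each edge of $\Gamma_m$, with projections at mutual distances at least $5$. If a chosen plaquette has opposite corners $x$ and $x+e_i+e_j$, attach a ray in direction $-e_k$ to the first corner and a ray in direction $e_k$ to the second. Add a further ray for each vertex of $\Gamma_m$, away from the plaquettes and keeping the family spread. Switch so that these last rays are positive.

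For an edge $uv$, join the ray of $u$ to one ray of its plaquette, and the ray of $v$ to the other. This gives a path from the ray of $u$ to the ray of $v$ through the plaquette. The two ways round the plaquette have opposite signs, so one of them gives the required sign. Long initial segments of the vertex rays serve as the trees.

(b) Continue each end of each crossing by the outward ray perpendicular to its face of $B_R$. We reroute these rays, beyond distance $10R$, so that their transverse coordinates are multiplied by $3$. Treat one transverse coordinate at a time. Slide the rays from value $j$ to value $3j$, one after another at successive heights, in decreasing order of $|j|$. No two rays from the same face meet in this process. Rays from different faces do not meet either, since transverse coordinates stay in $[-3R,3R]$.

We now have $m$ disjoint two-way infinite paths whose tails form a spread family. Assign them to the vertices $1,\dots,m$ of $\Gamma_m$, and give each remaining vertex a new distant ray. Switch along each of the $m$ paths to make it positive. Its crossing was negative, so one tail is switched and the other is not.

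Before this switching, every path in a large sphere was positive. So a connection between two unswitched rays is positive, and a connection between a switched and an unswitched ray is negative. Every negative edge of $\Gamma_m$ has an end in $\{1,\dots,m\}$. Hence all the required signs are available. Finally, truncate the rays.
\end{pf}

We also need the theorem of Chudnovsky, Geelen, Gerards, Goddyn, Lohman and Seymour \cite{cggg}, for the group of order two. In a finite signed graph with a distinguished vertex set $N$, either there are $m$ vertex-disjoint negative paths with both ends in $N$, or some set of at most $2m-2$ vertices meets all such paths.

\medskip
\noindent{\it Proof of Lemma \ref{free}}\
Let $m=\lceil2\alpha\rceil$, so that $\alpha\notin\W_m$. By Lemma \ref{minor}, $\Sg$ does not contain $\Gamma_m$. By Lemma \ref{find}(a), only finitely many plaquettes are negative. After switching, all edges with both ends outside some $B_R$ are therefore positive.

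Apply the quoted theorem to the graph of edges having an end in $B_R$, with $N$ the set of its vertices outside $B_R$. These vertices have degree one. By Lemma \ref{find}(b), some set $A$ with $|A|\le2m-2$ meets every negative crossing. Replacing vertices of $N$ by their neighbours, we may take $A\subseteq B_R$.

Delete $A$, and contract $\Z^d\setminus B_R$ to one vertex $\ast$. In the resulting multigraph, every cycle through $\ast$ is positive. Let $\mathcal{B}$ be the union of the blocks (maximal $2$-connected subgraphs or bridges) containing $\ast$. We claim that $\mathcal{B}$ is balanced. If it had a negative cycle, Menger's theorem would give two paths from $\ast$ to that cycle, meeting only at $\ast$. With one of the two arcs of the cycle, they would form a negative cycle through $\ast$.

Let $A'$ be the set of vertices of $\mathcal{B}$ which have a neighbour outside $\mathcal{B}$ in the multigraph. Then $\ast\notin A'$. Each component of the complement of $\mathcal{B}$ is finite, and is attached to at most one vertex of $\mathcal{B}$. Since no single site disconnects $\Z^d$, each such component has a lattice neighbour in $A$. Hence $|A'|\le2d|A|$.

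A cycle in the infinite component of $\Z^d\setminus(A\cup A')$ contracts to a closed walk in $\mathcal{B}$ of the same sign. So that component is balanced, and
$$
\rho(\Sg)\le(2d+1)(2m-2)\le(8d+4)\alpha .
$$
\hfill$\blacksquare$

\subsection{Obstructions when the rates are fixed}
For a single chain we cannot change the weight of an edge. We can, however, change the effective weight of a longer segment, by Lemma \ref{elim}. Consider the $5^d$ {\bf grids}
$$
\Lat=\prod_{i=1}^d(a_i+n_i\Z),\qquad n_i\in\{2,3\},\quad0\le a_i<n_i .
$$
Each is a copy of $\Z^d$, whose edges are straight segments of length $2$ or $3$. Give each such edge the sign of its segment, and call the resulting sign structure $\Sg_\Lat$.

\begin{lem}\label{grid}
Every $\alpha\in\A(\Sigma^\Sg)$ is universal for every $\Sg_\Lat$.
\end{lem}

\begin{pf}
Take finitely many sites of $\Lat$, and weights on the grid edges between them. Let $U$ consist of these sites and the interior points of the segments of positive weight.

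An interior point has exactly one coordinate off the grid. A step perpendicular to its segment produces a second such coordinate, and so leaves $U$. Hence the only lattice edges within $U$ are those along the chosen segments.

By Lemma \ref{inf}, $\alpha\in\A[J_U]$. Eliminate the interior points one at a time. The entry joining the ends of a segment becomes the product of its signed rates and of the parameters $t$ used on it. The rates are positive, so this entry has the sign of the segment and can be given any positive size.
\end{pf}

One grid may miss the signs altogether. For example, if every plaquette is negative, then the grid $(2\Z)^d$ is balanced. The whole family of grids, however, detects $\rho$.

\begin{lem}\label{coarse}
$\rho(\Sg)\le41^d\sum_\Lat\rho(\Sg_\Lat)$.
\end{lem}

\begin{pf}
We may assume that the right side is finite. Choose minimizing sets $A_\Lat\subset\Lat$. Let $A$ be the set of sites within distance $20$ of their union, and let $\Omega$ be the infinite component of $\Z^d\setminus A$. We show that $\Omega$ is balanced.

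For $x\in\Omega$, the set $\Lat\cap B_{20}(x)$ is connected in $\Lat$ and avoids $A_\Lat$. For neighbouring $x$, these sets overlap. Hence they all lie in the infinite component of $\Lat\setminus A_\Lat$, which is balanced.

Every axis-parallel rectangle with side lengths in $\{2,3\}$ is a plaquette of some grid. So all such rectangles in $B_{20}(x)$ are positive. The sign of the unit square $[2,3]^2$ is the product of the signs of
$$
[0,3]\times[0,3],\quad[0,2]\times[0,3],\quad[0,3]\times[0,2],\quad[0,2]\times[0,2].
$$
Translating this identity shows that all plaquettes in $B_{10}(x)$ are positive. Thus $B_{10}(x)$ is balanced for every $x\in\Omega$.

Let $x_0,\dots,x_k=x_0$ be a cycle in $\Omega$. Round the coordinates of $x_j$ down to obtain $y_j\in(2\Z)^d$, and join $x_j$ to $y_j$ by a path $\gamma_j$ in $B_1(x_j)$, with $\gamma_k=\gamma_0$. Consecutive $y_j$ are equal or adjacent in the grid. The edge $x_jx_{j+1}$, the paths $\gamma_j$ and $\gamma_{j+1}$, and the segment $y_jy_{j+1}$ form a closed walk in $B_{10}(x_j)$, which is positive.

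Multiplying over $j$ shows that the cycle has the sign of the closed grid walk $y_0,\dots,y_k$. That walk lies in the balanced component found above, so its sign is positive.
\end{pf}

Now let $\alpha\in\A(\Sigma^\Sg)\setminus\frac12\mathbb{N}_0$. Lemmas \ref{free}, \ref{grid} and \ref{coarse} give
$$
\rho(\Sg)\le205^d(8d+4)\,\alpha .
$$
This is the second inclusion, and Theorem \ref{area} is proved. \hfill$\blacksquare$

\subsection{An Example: Negative Edges Across a Hyperplane}
Let $D\subset\Z^{d-1}$ have $m\ge1$ elements, and let the negative edges be those joining $(0,z)$ to $(1,z)$, $z\in D$. Removing the sites $(0,z)$ leaves only positive edges. Hence $\rho(\Sg)\le m$, and by (\ref{theta}) and Lemma \ref{inf},
$$
\W_m\subseteq\A(\Sigma^\Sg).
$$
A set of fewer than $m$ sites misses one of the lines $\Z\times\{z\}$, $z\in D$. A long piece of that line can be closed up far away to form a negative cycle in the infinite component. Hence $\rho(\Sg)=m$.

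Suppose further that $D\subset(2\Z)^{d-1}$. Then the $m$ lines lie along the grid $\Lat=(2\Z)^d$, where they give $m$ disjoint negative crossings of a large cube. By Lemma \ref{find}(b), $\Sg_\Lat$ contains $\Gamma_m$. Lemmas \ref{minor} and \ref{grid} give $\A(\Sigma^\Sg)\subseteq\W_m$. This proves Theorem \ref{exact}. \hfill$\blacksquare$

\medskip
For instance, the square of the Gaussian free field on $\Z^3$ has every exponent $\alpha>0$. Reversing the sign of one edge removes exactly the interval $(0,\frac12)$. Each further negative edge, placed as in Theorem \ref{exact}, removes exactly the next open interval of length $\frac12$.

\end{document}
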